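# The Minimax Final-Answer Risk of Learning Chain-of-Thought from Atomic Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chain-of-Thought (CoT) model can be trained on isolated reasoning steps, but it is judged by its final answer. For this setting, Liang, Yuan and Zhou showed that step-level empirical risk minimization can exceed the best final-answer risk in its class by $\Omega(\sqrt{T/n})$, where $T$ is the depth and $n$ is the number of samples per step. We determine the smallest excess that any learner can guarantee. For tasks with at most $S$ prompts, classes of at most $2^d$ predictors, and any fixed integer ratio of window length to step length, it is

$$\Theta\left(\min\left\{1,\ \frac Sn\log\left(1+\frac{T}{\log(eS/d)}\right)\right\}\right).$$

Thus no bound in terms of depth, sample size and class size alone can tend to zero, even for two predictors. Knowing the class saves at most a logarithmic factor over a lookup table. We also determine the rate when some predictor always answers correctly. For shallow tasks it is $S^{1-1/T}d^{1/T}/n$. The lower bounds split a hidden parity across the steps. The upper bound stitches steps into chains and corrects the selection bias with a polynomial derived from a queue.

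## 1 Introduction

CoT produces an answer by applying one predictor repeatedly. This suggests that a model could learn a long task from examples of its individual steps. Liang, Yuan and Zhou [1] formalize the idea as compositional out-of-distribution generalization. Their learner receives independent samples of each of $T$ steps, with no complete trajectories and no input–answer pairs.

They bound the final-answer risk of step-level empirical risk minimization (ERM) by a multiple of the best summed step risk, plus a term of order $\sqrt{T/n}$ [1, Corollary 3]. They also give an instance on which this ERM exceeds the best *final-answer* risk by $\Omega(\sqrt{T/n})$ when $T\le n$ [1, Proposition 12]. These statements use different benchmarks. A predictor that reaches the right answer by its own route may have large step risk and zero final risk. Moreover, the lower bound concerns one algorithm. This leaves a question open:

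> *From atomic steps alone, how closely can the best learner approach the best final-answer risk in its class?*

**Contributions.** We answer the question in terms of $n$, $T$, the number of prompts $S$, and the class size $2^d$. Write $H=\log(eS/d)$.

First, we prove a lower bound for all learners, including randomized and improper ones (Theorem 1). When $S$ is unrestricted, it raises the $\Omega(\sqrt{T/n})$ of [1] to $\Omega(1)$, still with a binary vocabulary and two predictors.

Second, we give a learner that matches the bound in all four parameters, with no logarithmic gap (Theorem 2). It allows arbitrary prompt probabilities and arbitrary merging of chains.

Third, we find the rate when some predictor has zero final risk (Theorem 3), and extend the results to training on short chains (Corollary 4). The table lists the rates, before truncation at a constant.

| | $2\le T\le H$ | $T\ge H$ |
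|---|---|---|
| Minimax rate, all tasks | $ST/(nH)$ | $S\log(1+T/H)/n$ |
| Minimax rate, best final risk zero | $S^{1-1/T}d^{1/T}/n$ | $S\log(1+T/H)/n$ |
| Lookup table (upper bound) | $S\log T/n$ | $S\log T/n$ |

## 2 Preliminaries

**Problem Setting.** We use the model of [1]. A state is a string in $\mathcal V^m$, and each step emits a block of $k$ tokens. A *task* consists of a prompt distribution $p$ on $\mathcal V^m$ and a deterministic rule mapping states to blocks. From the prompt $z_0=x$, the rule emits $\Delta z_i$ at state $z_{i-1}$, and

$$z_i=z_{i-1}[k+1:m]\,\Vert\,\Delta z_i .$$

The answer is $y(x)=\Delta z_T$. Let $\mathcal D_i$ be the law of the *record* $(z_{i-1},\Delta z_i)$ when $x\sim p$. The training data are $n$ records from each $\mathcal D_i$. All records are independent and labelled by their step. A task *has at most $S$ prompts* if $|\operatorname{supp}p|\le S$.

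A predictor $\psi$ maps a state to $k$ distributions on $\mathcal V$. Its rollout $F_\psi$ takes $T-1$ steps by argmax decoding and returns the distributions predicted at step $T$. The loss $\mathfrak L$ averages the clipped cross-entropy $-\log\max\{\hat p_y,\epsilon_\ell\}$ over the $k$ tokens, where $0<\epsilon_\ell<1/4$. Hence $0\le\mathfrak L\le B:=\log(1/\epsilon_\ell)$. The final risk of a map $F$ is

$$R_{\mathcal D}(F)=\mathbb E_{x\sim p}\,\mathfrak L(F(x),y(x)).$$

A learner knows $S$ and a class $\Psi$ of predictors. It may output any map $\widehat F$ from prompts to predictions, and is *proper* if it always outputs some $F_\psi$ with $\psi\in\Psi$. Its excess risk is

$$\operatorname{Ex}(\widehat F)=\mathbb E\,R_{\mathcal D}(\widehat F)-\min_{\psi\in\Psi}R_{\mathcal D}(F_\psi).$$

A task is *answer-realizable* if this minimum is zero.

**Notations.** Throughout, $T\ge2$, $n\ge1$ and $1\le d\le S$ are integers. Logarithms are natural, $\Vert$ is concatenation, and $\oplus$ is XOR. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal. We set

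$$H=\log\frac{eS}{d},\qquad \kappa=\log\Big(1+\frac TH\Big),\qquad \kappa_0=\log\frac1{1-e^{-H/T}}.$$

In the lower bounds, the window holds an integer number $\omega=m/k$ of blocks, and $w=\min\{\omega,T\}$.

## 3 Theoretical Analysis: Minimax Rates for the Final Task

Call a prompt *stitched* if each of its $T$ records occurs in the data. The learner can follow the chain of a stitched prompt and read off its answer. Infinite data therefore determine the final task, and the difficulty is one of sample size.

### 3.1 A Lower Bound for Every Learner

**Theorem 1 (Lower Bound).** *Let $S\ge3$, $n\ge\log T$ and $\omega\ge1$. Take $\mathcal V=\{0,1\}$, $k=\lceil\log_2(2S(T+\omega))\rceil$ and $m=\omega k$. There is a class with $|\Psi|\le2^d$ such that every learner satisfies*

$$\operatorname{Ex}(\widehat F)\gtrsim\min\Big\{1,\frac{S\kappa}{w^2n}\Big\}$$

*on some task with at most $S$ prompts.*

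The proof is in Appendix B. Prompts are divided into components. In each component, the bit that decides which predictor is right is the XOR of secrets placed at different steps. Missing one secret hides the bit completely. For shallow tasks, we add rare, heavier components whose observations cancel the evidence from stitched prompts.

**Remark 1 (Implications of Theorem 1).** Taking $d=1$ and $S=(w^2n)^2+2$ gives $\operatorname{Ex}(\widehat F)\gtrsim1$ with $k=O(\log(nT\omega))$. So the summed step risk in [1, Corollary 3] cannot be replaced by the best final risk, whatever the algorithm. Theorem 3 also rules out every multiple of the best final risk. Both lower bounds hold with $k=1$ if each block is treated as one token of a larger vocabulary.

### 3.2 A Matching Bound via Stitching

**Theorem 2 (Upper Bound).** *For all $\mathcal V,m,k$ and every class with $|\Psi|\le2^d$, some learner satisfies*

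$$\operatorname{Ex}(\widehat F)\lesssim B\min\Big\{1,\frac{S\kappa}{n}\Big\}$$

*on every task with at most $S$ prompts. Some proper learner satisfies $\operatorname{Ex}(\widehat F)\lesssim B\big(S\kappa/n+\sqrt{d/n}\big)$.*

The proof is in Appendix A. The learner memorizes the stitched prompts and uses them to select a predictor for the remaining ones.

Stitched prompts are a biased sample, because the chance of being stitched is a product of $T$ unknown probabilities. Correcting the factors separately would accumulate $T$ errors. However, deterministic chains can merge but cannot split, so state probabilities never decrease along a chain. Lemma 6 uses this fact to correct the whole product, with error at most three times that of the first factor.

**Remark 2 (The lower bound of [1] is specific to ERM).** The instance in [1, Proposition 12] has $S\le2T$ and $d=1$. For fixed $B$, our proper learner has excess $O(T\log T/n+n^{-1/2})$ on every instance of that size. This is $o(\sqrt{T/n})$ when $T\to\infty$ and $n\gg T\log^2T$.

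### 3.3 Answer-Realizable Tasks

**Theorem 3 (Answer-Realizable Rate).** *Consider answer-realizable tasks with at most $S$ prompts.*

1. *For all $\mathcal V,m,k$ and every class with $|\Psi|\le2^d$, some proper learner satisfies $\mathbb E R_{\mathcal D}(\widehat F)\lesssim B\min\{1,S\kappa_0/n\}$ on every such task.*
2. *Let $S>2^w$ and $n\ge\log T$, with $\mathcal V,m,k$ as in Theorem 1. There is a class with $|\Psi|\le2^d$ such that every learner satisfies $\mathbb E R_{\mathcal D}(\widehat F)\gtrsim\min\{1,S\kappa_0/(2^wn)\}$ on some such task.*

The proofs are in Appendices A.4 and B.4.

**Remark 3 (Comparison of the two rates).** If $T\le H$, then $S\kappa_0\asymp S^{1-1/T}d^{1/T}$. If $T\ge H$, then $\kappa_0\asymp\kappa$. For two steps and two predictors, a small constant excess thus takes $\Theta(\sqrt S)$ samples when one predictor always answers correctly, and $\Theta(S/\log S)$ samples in general.

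## 4 Specific Analysis: Training on Short Chains

### 4.1 Problem Formulation and Result

The experiments in [1] also train on chains of a few steps. To model this, let $T=LT'$ with $T'\ge2$. For each $l\in[T']$, the learner receives $n$ independent copies of the segment

$$(z_{(l-1)L},\ \Delta z_{(l-1)L+1},\ \dots,\ \Delta z_{lL}).$$

Segments for different $l$ are independent. The data contain $nT$ transitions, as before.

**Corollary 4 (Short-Chain Supervision).** *The upper bounds of Theorems 2 and 3 hold with $T/L$ in place of $T$ in $\kappa$ and $\kappa_0$. If $L\ge\omega$, $S\ge3$ and $n\ge\log(T/L)$, the corresponding lower bounds hold without the factors $w^2$ and $2^w$.*

The proof is in Appendix B.5. Complete trajectories allow excess $O(B\sqrt{d/n})$, by ERM on final answers. With a single cut, into two independently sampled halves, the rate becomes $\min\{1,S/(nH)\}$.

### 4.2 Discussion of the Bounds

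**Depth and sample size.** The number of samples per step needed for a given excess grows linearly in $T$ until $T\approx H$. After that it grows logarithmically.

**Class capacity.** A lookup table that ignores $\Psi$ has expected risk at most

$$B\sum_xp(x)\min\{1,Te^{-np(x)}\}\lesssim BS\log(1+T)/n.$$

The ratio $\log(1+T)/\kappa$ is at most $H$, and at most $2$ when $T\ge H^2$. For fixed $w$ and $B$, capacity control therefore gains at most a logarithmic factor in the worst case. For deep tasks it gains only a constant.

**Theoretical context.** The hard predictors disagree with the demonstrated intermediate steps. This is necessary, since [1, Corollary 3] gives small final risk whenever some predictor in a small class has small summed step risk. Our results measure the cost of dropping that condition.

## 5 Further Related Work

**CoT learning theory.** Joshi et al. [2] introduced a PAC model for autoregressive CoT. Depth-independent and then optimal sample bounds followed [3, 4, 5]. These results use complete trajectories generated by a member of the class. Rohatgi et al. [6] study misspecification, with complete trajectories and a Hellinger objective. Zhang et al. [7] bound error propagation for a given predictor. For the excess studied here, we know of no earlier lower bound besides the ERM bound of [1].

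**Imitation learning and offline evaluation.** Rajaraman et al. [8] analyze tabular imitation learning. We borrow their idea of treating known trajectories exactly and estimating only the remainder. Jia et al. [9] show that trajectories do not remove the worst-case hardness of policy evaluation from transition tuples. In our problem the two kinds of data have very different rates.

**Estimation on large alphabets.** Moment matching and polynomial estimators, with their characteristic logarithmic gain, come from [10, 11, 12]. Lemma 5 is a monotone form of the extrapolation used for unseen species [13]. The closest statistical result is the lower bound of Zeng et al. [14] for treatment effects with $S$ covariate values, which contains the term $S/(n\log n)$. A matching estimator is reported in [15]. That problem has no depth or class-size parameter.

Our weights follow inverse-probability weighting [16], and the queue in Lemma 6 adapts inverse binomial sampling [17]. The exponent $1-1/T$ is the familiar multi-collision exponent [18]. Our tasks adapt the serial-XOR example of [1], moving the hidden bits from the prompt into the unknown rule.

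## 6 Conclusion and Future Work

From atomic steps, the optimal final-answer excess is $\min\{1,S\kappa/n\}$ in general and $\min\{1,S\kappa_0/n\}$ for answer-realizable tasks, up to constants depending on $w$ and $B$. Both rates depend polynomially on the number of prompts, even for the smallest nontrivial classes.

**Limitations & Future Work.** For single steps, our bounds match when either $m/k$ or $T$ is bounded. We do not determine the dependence on $m/k$ when both grow. The upper bounds assume a finite class, and Theorem 2 assumes a known bound $S$. They also use the deterministic ground truth of [1]. Stochastic chains can split, so they would need a different bias correction.

## Appendix A: Proofs of the Upper Bounds

### A.1 Technical Preliminaries

Since $1\le H\le S$ and $T\ge2$,

$$\kappa\gtrsim\min\{1,T/H\}\ge1/H,\qquad \log T\le\log H+\kappa,\qquad S\kappa\ge\log(1+T).\tag{1}$$

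The last inequality follows from Bernoulli's inequality.

For independent random vectors $X_c\in\mathbb R^\Psi$, symmetrization and the sub-Gaussian maximal inequality [19] give

$$\mathbb E\Big\|\sum_c(X_c-\mathbb EX_c)\Big\|_\infty\le2\Big(2\log(2|\Psi|)\sum_c\mathbb E\|X_c\|_\infty^2\Big)^{1/2}.\tag{2}$$

**Poisson sampling.** Put $\nu=n/8$. We assume that each step supplies four independent batches, numbered $0,1,2,3$, each of size $\operatorname{Poi}(\nu)$. By a Chernoff bound, these can be cut from the actual data except with probability $Te^{-n/6}$.

Each bound we prove is at least a constant times $B\min\{1,\log(1+T)/n\}$, by (1) and by (7) below. The bounds are therefore trivial if $n<12\log(1+T)$. Otherwise the exceptional event adds at most $Be^{-n/12}\le12B/n$ to the risk, which is absorbed.

**Counts.** For a prompt $x$, let $N^x_{i,a}$ count the records in batch $a$ of step $i$ whose state is $z_{i-1}(x)$. It is Poisson with mean

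$$\lambda_i(x)=\nu\Pr_{X\sim p}\big[z_{i-1}(X)=z_{i-1}(x)\big].$$

Counts for distinct triples of step, batch and state are independent. Two chains that meet stay together, so

$$\lambda_x:=\nu p(x)=\lambda_1(x)\le\lambda_2(x)\le\dots\le\lambda_T(x).\tag{3}$$

Let $I_x=\prod_i\mathbf 1\{N^x_{i,0}\ge1\}$ indicate that batch 0 stitches $x$. The learner can compute $I_x$ by following records from $x$. If $I_x=1$, it knows $y(x)$ and all the counts $N^x_{i,a}$.

Finally, put $M_x=N^x_{1,3}$ and $f_\psi(x)=\mathfrak L(F_\psi(x),y(x))$.

### A.2 Correcting the Selection Bias

The first lemma gives a substitute for the indicator that a state is unseen, whose mean decays on a shorter scale.

**Lemma 5 (Monotone Extrapolation).** *For each integer $K\ge0$ there is $u:\mathbb N_0\to\mathbb R$ with $u(0)=1$, $|u|\le36^K$, and $u(j)=0$ for $j>2K$, such that $b(\lambda):=\mathbb E\,u(\operatorname{Poi}(\lambda))$ is nonincreasing, lies in $[0,1]$, and satisfies*

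$$\lambda b(\lambda)\le\frac3{2K+3}.$$

*Proof.* The Laguerre polynomials $L_j(t)=\sum_l\binom jl(-t)^l/l!$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$. They satisfy

$$tL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}.$$

Let $P=\sum_jc_jL_j$, where $c_j\propto(K+1-j)_+$ and $\sum_jc_j^2=1$. Then $P(t)^2e^{-t}$ is a probability density. By the recurrence, its mean is

$$\sum_{j\ge0}(j+1)(c_j-c_{j+1})^2=\frac{(K+1)(K+2)/2}{(K+1)(K+2)(2K+3)/6}=\frac3{2K+3}.$$

Its tail $b(\lambda)=\int_\lambda^\infty P(t)^2e^{-t}dt$ has the three required properties, the last by Markov's inequality.

Write $P^2=\sum_{l\le2K}a_lt^l/l!$ and set $u(j)=\sum_{l\ge j}a_l$. Since $\int_\lambda^\infty t^le^{-t}dt/l!=\Pr[\operatorname{Poi}(\lambda)\le l]$, we have $\mathbb Eu(\operatorname{Poi}(\lambda))=b(\lambda)$. In particular $u(0)=b(0)=1$.

If $P=\sum_l\alpha_lt^l/l!$, then $\sum_l|\alpha_l|\le\sum_{j\le K}2^j\le3^K$. As $a_l=\sum_i\binom li\alpha_i\alpha_{l-i}$, we get $\sum_l|a_l|\le4^K9^K$. ∎

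The second lemma approximately inverts a product of $T$ factors, with an error that does not grow with $T$.

**Lemma 6 (Depth-Independent Inversion).** *There is a family $\mathcal A$ of subsets of $[T]\times\{1,2\}$, containing $\emptyset$, such that the multilinear polynomial $Q(v)=\sum_{A\in\mathcal A}\prod_{s\in A}v_s$ has the following property. If $1\ge b_1\ge\dots\ge b_T\ge0$ and $v_{i,1}=v_{i,2}=b_i$, then*

$$1-3b_1\le Q(v)\prod_{i=1}^T(1-b_i)\le1.$$

*Proof.* Consider an initially empty queue. In round $i$, job $i$ arrives, followed by two service slots $(i,1)$ and $(i,2)$. A slot is idle if the queue is empty. Otherwise it either fails or removes the oldest job. A history is determined by its set of failed slots. Let $\mathcal A$ consist of the failure sets of histories whose queue is empty after round $T$. It contains $\emptyset$.

The claim is trivial if $b_1=1$, so assume $b_1<1$. Write $\bar b_i=1-b_i$. Let non-idle slots in round $i$ fail independently with probability $b_i$. Let $Y_t$ be the queue length after round $t$, and let $\tau_i\ge i$ be the round in which job $i$ leaves.

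A history $A\in\mathcal A$ has probability $\prod_{s\in A}v_s\prod_i\bar b_{\tau_i}$. Since $Y_t=\#\{i:i\le t<\tau_i\}$,

$$Q(v)\prod_i\bar b_i=\mathbb E\Big[\mathbf 1\{Y_T=0\}\prod_i\frac{\bar b_i}{\bar b_{\tau_i}}\Big]=\mathbb E\Big[\mathbf 1\{Y_T=0\}\prod_{t<T}\Big(\frac{\bar b_t}{\bar b_{t+1}}\Big)^{Y_t}\Big].\tag{4}$$

This lies in $[0,1]$. It remains to prove the lower bound when $b_1\le1/3$.

We can write $Y_t=(Y_{t-1}+X_t-1)_+$ with independent $X_t\sim\operatorname{Bin}(2,b_t)$. The recursion is monotone, so $Y_t$ is stochastically dominated by the stationary chain in which every $b_t$ equals $b_1$. That birth–death chain has a geometric stationary law with ratio $(b_1/\bar b_1)^2$. Hence

$$\mathbb EY_t\le\frac{b_1^2}{1-2b_1}\le b_1.$$

The last integrand in (4) is at least $1-Y_T-\sum_{t<T}Y_t\log(\bar b_{t+1}/\bar b_t)$. After taking expectations the logarithms telescope, which gives the lower bound $1-b_1-b_1\log(3/2)$. ∎

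### A.3 Proof of Theorem 2

**The learner.** Take $u$ from Lemma 5 with $K=\lfloor H/(44T)\rfloor$. Define

$$W_x=Q\Big(\big(u(N^x_{i,a})\big)_{i\in[T],\,a\in\{1,2\}}\Big)\prod_{i=1}^T\big(1-u(N^x_{i,0})\big).$$

Since $u(0)=1$, we have $W_x=0$ unless $I_x=1$. The learner can therefore compute

$$\widehat\psi\in\arg\min_{\psi\in\Psi}\sum_xM_x(W_x-I_x)f_\psi(x).$$

It predicts $y(x)$ with certainty when $I_x=1$, and predicts $F_{\widehat\psi}(x)$ otherwise.

Its risk is $U(\widehat\psi)$, where $U(\psi)=\sum_xp(x)(1-I_x)f_\psi(x)\le R_{\mathcal D}(F_\psi)$. Set

$$\xi_x=M_x(W_x-I_x)-\lambda_x(1-I_x).$$

The learner's objective equals $\nu U(\psi)+\sum_x\xi_xf_\psi(x)$. By the usual ERM comparison, it suffices to prove

$$\mathbb E\max_{\psi\in\Psi}\Big|\sum_x\xi_xf_\psi(x)\Big|\lesssim BS\kappa.\tag{5}$$

**Step 1: bias.** By independence and multilinearity, $\mathbb EW_x$ is the expression in Lemma 6 with $b_i=b(\lambda_i(x))$. These numbers are nonincreasing by (3). Since $M_x$ is independent of $(W_x,I_x)$,

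$$|\mathbb E\xi_x|=\lambda_x(1-\mathbb EW_x)\le3\lambda_xb(\lambda_x)\le\frac9{2K+3}\lesssim\min\{1,T/H\}\lesssim\kappa.$$

**Step 2: size of the weights.** Call $x$ *small* if $K=0$ and $\lambda_x<\log(1+12T/H)$. Call it *regular* otherwise.

When $K=0$, $u$ is the indicator of zero, so $W_x\ge0$. As $\mathbb EW_x\le1$, a small prompt satisfies $\mathbb E|\xi_x|\le2\lambda_x\lesssim\kappa$. Small prompts thus contribute $O(BS\kappa)$ to (5).

For regular $x$, define

$$\overline W_x=e^{H/4}\quad(K\ge1),\qquad \overline W_x=\prod_{i=1}^T\prod_{a=1}^2\big(1+u(N^x_{i,a})\big)\quad(K=0).$$

We claim that

$$\max\{1,|W_x|\}\le\overline W_x,\qquad \mathbb E\overline W_x^2\le e^{H/2}.\tag{6}$$

Indeed, $|Q(v)|\le\prod_s(1+|v_s|)$. For $K\ge1$ this gives $|W_x|\le37^{3KT}\le e^{11KT}\le e^{H/4}$. For $K=0$ it gives $|W_x|\le\overline W_x$, and

$$\mathbb E\overline W_x^2=\prod_i(1+3e^{-\lambda_i(x)})^2\le\exp(6Te^{-\lambda_x})\le e^{H/2}.$$

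The same bounds hold if some of the values of $u$ in $W_x$ are replaced by zero.

**Step 3: removing frequent states.** Put $\Gamma=12H+4\log T$. Call step $i$ *heavy for $x$* if $\lambda_i(x)>\Gamma$, and *light* otherwise. Define $\widetilde\xi_x$ like $\xi_x$, except that at every heavy step we replace each $u(N^x_{i,a})$ by $0$ and $\mathbf 1\{N^x_{i,0}\ge1\}$ by $1$.

The two variables agree outside the event $E_x$ that some heavy step has a count at most $2K$ in batch 0, 1 or 2. Since $\Pr[\operatorname{Poi}(\lambda)\le2K]\le4^Ke^{-\lambda/2}$,

$$\Pr(E_x)\le3T\,4^Ke^{-\max\{\Gamma,\lambda_x\}/2}.$$

For regular $x$, Cauchy–Schwarz and (6) give

$$\mathbb E|\xi_x-\widetilde\xi_x|\le4\lambda_xe^{H/4}\sqrt{\Pr(E_x)}\lesssim e^{H/4}2^K\sqrt T\,e^{-\Gamma/8}\le e^{-H}\lesssim\kappa.$$

Here we used $\lambda e^{-\lambda/8}\le3$ and $2^K\le e^{H/4}$. Together with Step 1, this reduces (5) to bounding the sum of $(\widetilde\xi_x-\mathbb E\widetilde\xi_x)f_\psi(x)$ over regular prompts.

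**Step 4: independent clusters.** If $\lambda_x>\Gamma$, every step is heavy, and $\widetilde\xi_x=0$ because $Q(0)=1$. Cluster the other regular prompts by their last light step $i$ and their state $z_{i-1}(x)$ at that step.

Two prompts that share a state at a light step share all later states, so they lie in the same cluster. Different clusters therefore use disjoint counts and are independent.

All prompts in a cluster $c$ pass through one light state, so $\lambda_c:=\sum_{x\in c}\lambda_x\le\Gamma$. Also $|\widetilde\xi_x|\le2(M_x+\lambda_x)\overline W_x$. Batch 3 is independent of the other batches, so (6) gives

$$\mathbb E\Big(\sum_{x\in c}|\widetilde\xi_x|\Big)^2\le4e^{H/2}\,\mathbb E\big(\operatorname{Poi}(\lambda_c)+\lambda_c\big)^2\le20e^{H/2}\Gamma^2.$$

There are at most $S$ clusters, and $d=eSe^{-H}$. By (2), the centered sum contributes at most a constant times

$$B\sqrt{dS}\,e^{H/4}\Gamma\lesssim BSe^{-H/4}\Gamma.$$

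By (1), $\Gamma\le16H+4\kappa\lesssim H^2\kappa$. Since $H^2e^{-H/4}$ is bounded, (5) follows.

**The proper learner.** Minimize $\sum_xM_xW_xf_\psi(x)$ instead. We have

$$M_xW_x-\lambda_x=\xi_x+(M_x-\lambda_x)I_x.$$

The first term is controlled by (5). Conditionally on batch 0, (2) bounds the expected uniform contribution of the second by $O(B\sqrt{d\nu})$. Dividing by $\nu$ completes the proof. ∎

### A.4 Proof of Theorem 3, Part 1

Let $g(\lambda)=-\log\big(1-(1-e^{-\lambda})^T\big)$. With $v=1-e^{-\lambda}$, its derivative is $T/\sum_{l=0}^{T-1}v^{-l}$, which increases with $\lambda$. So $g$ is increasing and convex, with $g(0)=0$. Also $g(\kappa_0)\ge e^{-H}=d/(eS)$.

Convexity gives $g(eS\kappa_0)\ge1$, whereas $g(\log(1+T))\le\log2$. Hence

$$eS\kappa_0\ge\log(1+T).\tag{7}$$

The learner returns any $F_\psi$ with zero loss on all prompts stitched by batch 0. One exists by answer-realizability.

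Regard each record as generated from its own hidden prompt. The numbers of batch-0 records generated by each prompt $x$ at each step are independent $\operatorname{Poi}(\lambda_x)$ variables. If all $T$ of them are positive, then $I_x=1$. By Jensen's inequality, the probability that no prompt in a set $A\subseteq\operatorname{supp}p$ is stitched is at most

$$\exp\Big(-\sum_{x\in A}g(\lambda_x)\Big)\le\exp\big(-Sg(\nu p(A)/S)\big).$$

Suppose $R_{\mathcal D}(F_\psi)>aBS\kappa_0/\nu$ with $a\ge2$. Then $A=\{x:f_\psi(x)>0\}$ has $\nu p(A)/S>a\kappa_0$. So $\psi$ is consistent with the stitched prompts with probability at most $e^{-aSg(\kappa_0)}\le e^{-ad/e}$. A union bound gives

$$\Pr\big[R_{\mathcal D}(\widehat F)>aBS\kappa_0/\nu\big]\le(2e^{-a/e})^d\le2e^{-a/e}.$$

Integrating over $a$ proves the claim. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The Tasks and the Class

Fix a set of *secret steps* $\mathcal T\subseteq[T]$ with $T\in\mathcal T$ and $r=|\mathcal T|\ge2$. Call a residue modulo $\omega$ *free* if it contains an element of $\mathcal T\setminus\{T\}$. Let $q$ be $2$ raised to the number of free residues, and assume $S>q$. Set

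$$J_0=\lfloor(S-1)/q\rfloor,\qquad G=\min\{d,J_0\},\qquad D=\lfloor J_0/G\rfloor,\qquad J=GD.$$

Then

$$1+qJ\le S,\qquad J\ge\frac S{4q},\qquad D\le\frac Sd\le e^H.\tag{8}$$

Divide the *components* $1,\dots,J$ into $G$ groups of size $D$. Let $\gamma(j)$ be the group of component $j$.

**Prompts.** A block encodes a triple $(j,t,a)$ with $0\le j\le J$, $1-\omega\le t<T$ and $a\in\{0,1\}$. The stated value of $k$ suffices for this. A prompt of component $j\ge1$ is

$$(j,1-\omega,a_{1-\omega})\,\Vert\cdots\Vert\,(j,0,a_0).$$

The bits $a_t$ in free residues are independent and uniform, and the others are zero. Each such component has $q$ prompts. Component 0 is a single filler prompt whose bits are all zero.

**Ground truth.** Component $j$ has secret bits $s_{j,i}$, which are zero if $i\notin\mathcal T$ or $j=0$. Let $\operatorname{par}(z)$ be the XOR of the $\omega$ bits $a_t$ in a state $z$.

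- Step $i<T$ emits $(j,i,a_i)$, where $a_i=a_{i-\omega}\oplus s_{j,i}$.
- Step $T$ emits $k$ copies of $\operatorname{par}(z_{T-1})\oplus s_{j,T}$.

The state reveals $j$, $i$ and $a_{i-\omega}$, so this is a single deterministic rule on states. Each step $i<T$ changes the parity by $s_{j,i}$. The answer bit is therefore

$$\operatorname{par}(z_0)\oplus y_j,\qquad\text{where } y_j:=\bigoplus_{i\in\mathcal T}s_{j,i}.$$

Given $j\ge1$, the bits of $z_{i-1}$ are independent and uniform in free residues and zero elsewhere, whatever the secrets are. Thus **a record from component $j$ at step $i$ can be simulated from $(j,i,s_{j,i})$ alone.**

**Predictors.** For $\theta\in\{0,1\}^G$, the predictor $\psi_\theta$ follows the same rule, using secret $0$ at steps $i<T$ and secret $\theta_{\gamma(j)}$ at step $T$. Its intermediate predictions are one-hot. At step $T$ it gives its chosen bit probability $\beta\in\{3/4,1\}$ in each position. On the filler it is correct with certainty. All rules are defined arbitrarily on unused states.

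There are $2^G\le2^d$ predictors. The rollout of $\psi_\theta$ chooses the right answer on component $j$ exactly when $\theta_{\gamma(j)}=y_j$.

### B.2 Reduction to a Signed Measure

For $N\in\mathbb N_0^T$, write $P_\lambda(N)=\prod_ie^{-\lambda}\lambda^{N_i}/N_i!$. Call $N$ *covering* if $N_i\ge1$ for every $i\in\mathcal T$.

**Lemma 7 (Reduction).** *Let $n\ge\log T$ and $\lambda_0>0$. Let $\sigma=\delta_{\lambda_0}+\sigma'$, where $\sigma'$ is a finitely supported signed measure on $(\lambda_0,\infty)$. Suppose that*

$$\text{(i) }\int\lambda\,d|\sigma'|\le\frac{\lambda_0}{20},\qquad\text{(ii) }(1-e^{-\lambda_0})^r\le\frac1{20},\qquad\text{(iii) }\sum_{N\text{ covering}}\Big|\int P_\lambda(N)\,d\sigma\Big|\le\frac{e^{-H}}{20}.$$

*For the class with $\beta=3/4$, every learner has $\operatorname{Ex}(\widehat F)\gtrsim\min\{1,S\lambda_0/(qn)\}$ on some task with at most $S$ prompts. If $\sigma'=0$, the same holds with $\beta=1$ on an answer-realizable task.*

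*Proof.* **The prior.** Let $\pi_0=1/\|\sigma\|$, where $\|\sigma\|$ is the total mass of $|\sigma|$. By (i), $20/21\le\pi_0\le1$.

Draw $\theta$ uniformly. Independently for each $j\ge1$, draw $\lambda_j$ from $\pi_0|\sigma|$. Set $y_j=\theta_{\gamma(j)}$ if $\sigma(\{\lambda_j\})>0$, and $y_j=1\oplus\theta_{\gamma(j)}$ otherwise. Draw the secrets $(s_{j,i})_{i\in\mathcal T}$ uniformly subject to having XOR $y_j$. Call $j$ *main* if $\lambda_j=\lambda_0$. This has probability $\pi_0$.

In this proof, put $\nu=\max\{20n,100J\lambda_0\}$ and $Z=\sum_{j=1}^J\lambda_j/\nu$. Give component $j\ge1$ probability $\lambda_j/(\nu(1+Z))$, and give the filler probability $1/(1+Z)$.

**Poisson sampling.** Consider the experiment with $\operatorname{Poi}(\nu(1+Z))$ records per step. For every task, all steps have at least $n$ records except with probability at most $T2^ne^{-10n}<10^{-3}$. So any learner $\widehat F$ can be coupled with a learner $\widehat F'$ for this experiment that differs from it with probability below $10^{-3}$.

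In the Poisson experiment, the counts $N_{j,i}$ from component $j$ at step $i$ are independent $\operatorname{Poi}(\lambda_j)$ variables. The filler counts are $\operatorname{Poi}(\nu)$ and carry no information. By Appendix B.1, the data can be simulated from the components' *views*. The view of $j$ consists of its counts and of the secrets at steps with positive count.

**Indistinguishability.** Fix $j$ and condition on its being main. Then $y_j=\theta_{\gamma(j)}$ is a fair bit. We compare the laws of the data under its two values.

If a component's counts are not covering, its visible secrets in $\mathcal T$ are uniform under either value. So the two laws of the view of $j$ have total variation distance at most $(1-e^{-\lambda_0})^r$.

Consider another component in the same group. Given a covering $N$, let $U_0$ and $U_1$ be the uniform laws on secrets with XOR $0$ and $1$. The two laws of its view differ on this $N$ by

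$$\Big(\pi_0\int P_\lambda(N)\,d\sigma\Big)(U_0-U_1).$$

By (iii), their total variation distance is at most $e^{-H}/20$.

The views in the group are independent given $\theta_{\gamma(j)}$, and other groups are independent of this group. By (ii) and (8), the two laws of the whole data have total variation distance at most $1/10$.

**The learner's risk.** Clip the token loss at probability $1/4$ instead of $\epsilon_\ell$, which can only lower it. Let $\widetilde\ell_j(F,y)\in[0,\log4]$ be the resulting average loss on component $j$ when $y_j=y$.

If $p_0+p_1\le1$, then $\max\{p_0,1/4\}\max\{p_1,1/4\}\le1/4$. Hence $\widetilde\ell_j(F,0)+\widetilde\ell_j(F,1)\ge\log4$ for every $F$. Integrating over the common part of the two data laws gives

$$\mathbb E\big[\widetilde\ell_j(\widehat F',y_j)\mid j\text{ main}\big]\ge0.9\log2.$$

By (i), $\mathbb E[Z\mid j\text{ main}]\le1.05J\lambda_0/\nu\le0.0105$. Keep only the main components and use $1/(1+Z)\ge1-Z$. Averaged over the prior,

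$$\mathbb ER_{\mathcal D}(\widehat F)\ge\frac{J\pi_0\lambda_0}\nu\big(0.9\log2-0.0115\log4\big)\ge0.6\,\frac{J\pi_0\lambda_0}\nu.$$

**The comparator's risk.** With $\beta=3/4$, the predictor $\psi_\theta$ loses $\log(4/3)$ on main components and at most $\log4$ on the others. By (i),

$$\mathbb ER_{\mathcal D}(F_{\psi_\theta})\le\frac{J\pi_0\lambda_0}\nu\Big(\log\frac43+\frac{\log4}{20}\Big)\le0.36\,\frac{J\pi_0\lambda_0}\nu.$$

If $\sigma'=0$ and $\beta=1$, its risk is always zero. In either case the average excess is at least $J\lambda_0/(5\nu)$. Some task attains at least this average, and (8) finishes the proof. ∎

### B.3 Cancelling the Evidence in Shallow Tasks

**Lemma 8 (Moment Cancellation).** *If $2\le r\le\min\{H,T\}$, conditions (i)–(iii) can be met with $\lambda_0\gtrsim r^2/(TH)$.*

*Proof.* Set

$$h=r-1,\qquad K=\lceil H\rceil+3,\qquad a=\frac1{20KT},\qquad \eta=\frac1{20e^2},\qquad \lambda_0=\eta ah^2.$$

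Since $K\le5H$ and $h\ge r/2$, we have $\lambda_0\gtrsim r^2/(TH)$. Also $\lambda_0\le1/20$, which gives (ii).

Take nodes $t_l=al^2$ for $h\le l\le K$, with Lagrange basis polynomials $\Lambda_l$. All nodes exceed $\lambda_0$. Define

$$\sigma'=-\sum_{l=h}^K(\lambda_0/t_l)^r\,\Lambda_l(\lambda_0)\,\delta_{t_l}.$$

Interpolation is exact up to degree $K-h$, so

$$\int\lambda^t\,d\sigma=0\qquad\text{for all integers } r\le t\le K+1.\tag{9}$$

**Condition (i).** Factoring $i^2-l^2=(i-l)(i+l)$ gives

$$\prod_{\substack{1\le i\le K\\ i\ne l}}\frac{i^2}{|i^2-l^2|}=\frac{2(K!)^2}{(K-l)!\,(K+l)!}\le2.$$

Removing the factors with $i<h$, we obtain

$$|\Lambda_l(\lambda_0)|\le|\Lambda_l(0)|\le2\prod_{i=1}^{h-1}\frac{l^2-i^2}{i^2}\le\frac{2\,l^{2h-2}}{((h-1)!)^2}.$$

Now use $\sum_{l\ge h}l^{-2}\le2/h$ and $h!\ge\sqrt{2\pi h}\,(h/e)^h$:

$$\frac1{\lambda_0}\int\lambda\,d|\sigma'|=\sum_{l=h}^K\Big(\frac{\eta h^2}{l^2}\Big)^h|\Lambda_l(\lambda_0)|\le\frac{4\eta^hh^{2h+1}}{(h!)^2}\le\frac2\pi(\eta e^2)^h\le\frac1{20}.$$

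**Condition (iii).** Let $\mu_t=\int(T\lambda)^t\,d\sigma$. On the support of $\sigma$ we have $T\lambda\le K/20$, so $|\mu_t|\le1.05\,(K/20)^t$.

A covering vector has total count at least $r$. Group the vectors by their total $i$, expand $e^{-T\lambda}$, and apply (9):

$$\sum_{N\text{ covering}}\Big|\int P_\lambda(N)\,d\sigma\Big|\le\sum_{i\ge r}\Big|\int e^{-T\lambda}\frac{(T\lambda)^i}{i!}\,d\sigma\Big|\le\sum_{i\ge r}\sum_{l\ge0}\frac{|\mu_{i+l}|}{i!\,l!}\le\sum_{t\ge K+2}\frac{2^t|\mu_t|}{t!}.$$

For $t\ge K$, we have $(K/10)^t/t!\le(e/10)^t\le e^{-t}$. The last sum is therefore at most $e^{-K}\le e^{-H}/20$. ∎

### B.4 Proofs of Theorem 1 and Theorem 3, Part 2

Let $\phi(v)=-\log(1-e^{-v})$, a decreasing function. For every $r$, the choice

$$\sigma'=0,\qquad\lambda_0=\phi\big((H+3)/r\big)\tag{10}$$

satisfies (i)–(iii), since the left sides of (ii) and (iii) both equal $e^{-H-3}$. We also use

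$$\phi(4v)\gtrsim\log(1+1/v)\ge\phi(v)\qquad(0<v\le1).\tag{11}$$

The first inequality holds because the ratio of its two sides is positive, continuous, and tends to $1$ as $v\to0$. The second follows from $e^v\ge1+v$.

**Theorem 1.** Take $\mathcal T=\{i<T:i\equiv1\pmod\omega\}\cup\{T\}$. Then $q=2$ and

$$r=1+\lceil(T-1)/\omega\rceil\ge\max\{2,T/w\}.$$

If $r\le H$, Lemma 8 gives $\lambda_0\gtrsim T/(w^2H)\ge\kappa/w^2$. If $r>H$, then (10) and (11) give

$$\lambda_0\ge\phi(4H/r)\gtrsim\log\Big(1+\frac T{wH}\Big)\ge\frac\kappa w.$$

In both cases Lemma 7 proves the theorem. ∎

**Theorem 3, part 2.** Take $\mathcal T=[T]$, so that $r=T$ and $q\le2^w$. Use (10) and $\beta=1$, and recall that $\kappa_0=\phi(H/T)$.

If $H\le T$, then $\lambda_0\ge\phi(4H/T)\gtrsim\kappa_0$ by (11). If $H>T$, then $\lambda_0\ge e^{-3}e^{-H/T}$ and $\kappa_0\le2e^{-H/T}$. So $\lambda_0\gtrsim\kappa_0$ in both cases, and Lemma 7 applies. ∎

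### B.5 Proof of Corollary 4

Appendix A uses only the following structure. Records from different stages are independent. The state at one stage determines the state at the next. A record reveals that next state, or the answer at the last stage. Segments have this structure with $T'$ stages, which proves the upper bounds.

For the lower bounds, let $\mathcal T$ contain $T$ and one index congruent to $1$ modulo $\omega$ from each of the first $T'-1$ segments. Such indices exist because $L\ge\omega$. Then $q=2$, and each segment contains exactly one secret step.

The first state of a segment has a law that does not depend on the secrets. A sampled segment can therefore be simulated from its component, its index and its one secret. The views in Lemma 7 are then exactly those of an experiment with $T'$ steps, all of them secret.

Lemmas 7 and 8 and the estimates of Appendix B.4 now apply with $T$ and $r$ both replaced by $T'$, and with $q=2$. This gives both lower bounds with universal constants. ∎
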